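\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{asu}{A}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\eT}{\varepsilon_T}
\newcommand{\toP}{\stackrel{P}{\to}}

\begin{document}

\begin{center}
\textbf{\Large A Short Proof of Asymptotic Optimality in High Dimensional\\[4pt]
Classification for Spatially Dependent Data}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Diagnosing Alzheimer's disease from a brain image is a classification problem in which the features are spatially correlated and far outnumber the subjects. For such data Li, Zhang and Maiti combined linear discriminant analysis with penalized maximum likelihood estimation (PMLE-LDA). Their main theorem states that the resulting classifier is asymptotically optimal. We give a short proof. The classifier is centered at the grand mean, and the grand mean is independent of the estimates. This fact and an elementary inequality for angles replace the support recovery, block inversions and expansions of the original argument. They also weaken its condition $C_p\kappa\to0$ to $C_p\kappa^2\to0$, where $C_p$ is the signal strength and $\kappa$ the estimation error. The convergence rates of the estimates are derived from first principles, by one argument for the exact and the tapered likelihood. Two examples show where the original estimation theorems need correction.
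\end{abstract}

\section{Introduction}\label{sec_intro}

A structural MRI scan carries information on whether a subject has Alzheimer's disease, but two things make that information hard to use. There are many more voxels than subjects, and nearby voxels are correlated. \citet{LZM}, hereafter LZM, designed the PMLE-LDA classifier for this situation. This paper gives a simpler proof of their main result, Theorem 6. We follow the numbering of their arXiv version.

We first recall the discriminant problem. Two equally likely classes $\mathcal C_1,\mathcal C_2$ have distributions $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ on $\R^p$. Put
\[
\mu=\frac{\mu_1+\mu_2}{2},\qquad \Delta=\mu_2-\mu_1,\qquad C_p=\Delta^T\Sigma^{-1}\Delta .
\]
The Bayes rule assigns $\omega$ to $\mathcal C_2$ when $(\omega-\mu)^T\Sigma^{-1}\Delta>0$. Its error rate $W_{OPT}=\Phi(-\sqrt{C_p}/2)$ is the smallest possible. For a rule built from training data, let $W$ be the average of its two error probabilities, conditional on those data. The rule is \emph{asymptotically sub-optimal} if $W-W_{OPT}\toP0$, and \emph{asymptotically optimal} if $W/W_{OPT}\toP1$.

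When $p$ is large, plugging sample moments into the Bayes rule fails, because the sample covariance is singular \citep{BL} and because errors in the sample means accumulate \citep{FF}. \citet{Shao} restored optimality by thresholding both $\Delta$ and $\Sigma$. \citet{CZ} obtained minimax rates when $\Sigma^{-1}\Delta$ is sparse. LZM take $\Delta$ sparse and $\Sigma$ from a parametric spatial family, and estimate both by a one-step procedure adapted from \citet{Chu}.

The only earlier proof of their theorem that we know is their own. It expands the numerator and the denominator of the error formula separately. To control the noise in the center of the rule, it first shows that $\hD$ vanishes off the true support, and then partitions $\Sigma$, its estimate and both inverses along that support.

In this article we use two observations instead. First, the error of a linear rule depends on its direction only through one angle, and on its center only through one scalar projection. This viewpoint, and a quadratic bound for the angle of the kind used below, are due to \citet{Girard}. He bounded the difference $W-W_{OPT}$, and split the sample to make the center independent of the direction. Second, PMLE-LDA has the needed independence with no splitting: its estimates are functions of the centered data, and these are independent of the grand mean. The projected noise is therefore a single $N(0,1/n)$ variable, whatever $p$ is and whichever features are selected. The passage from estimation rates to optimality then takes about a page.

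We also prove the estimation rates, so no result of LZM is used. The tools for this part are known. The mean is handled by optimizing on the true support and then checking the gradient \citep{FP,FL}. The covariance is handled by bounding a Kullback--Leibler divergence below by a Frobenius norm \citep{B14}. Suprema over the parameter are controlled by Sobolev embedding, a standard device used for covariance estimation by \citet{B18}.

Section \ref{sec_model} sets up the spatial model. Section \ref{sec_pmle} states the results on estimation and classification, and Section \ref{sec_disc} discusses them. The remarks after it match our assumptions with those of LZM. Proofs and examples are in the Supplementary Material.

\section{Spatial models}\label{sec_model}

The $p$ features are observed at nonrandom sites in $\R^d$, and $h_{ij}$ is the distance between sites $i$ and $j$. The covariance is $\Sigma=\Sigma(\theta_0)$, where $\Sigma(\theta)=[\gamma(h_{ij};\theta)]_{i,j=1}^p$ and $\theta\in\R^q$. The training data $Y_1,\dots,Y_n$ are independent, the first $n_1$ from $\mathcal C_1$ and the last $n_2$ from $\mathcal C_2$. Write $\tau_k=n_k/n$, $S=\{j:\Delta_j\ne0\}$ and $s=|S|\ge1$. Throughout, $d$, $q$, $\gamma$ and $\theta_0$ are fixed, while
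\[
n,p\to\infty,\qquad s/n\to0,\qquad \tau_1\to\pi\in(0,1).
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_k$ for $\partial/\partial\theta_k$. The vector $u_S$ is $u$ with its entries outside $S$ set to zero. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$.

\begin{asu}\label{a_sites}
There is a fixed $\epsilon>0$ with $h_{ij}\ge\epsilon$ for all $i\neq j$.
\end{asu}

\begin{asu}\label{a_eigen}
The eigenvalues of $\Sigma$ lie in $[c,C]$, and $\gamma(h;\cdot)$ is twice differentiable on a fixed open ball $\Theta$ centered at $\theta_0$.
\end{asu}

For a range $w>0$, let $K_{ij}=(1-h_{ij}/w)_+^2$. The tapered covariance is the entrywise product $\Sigma_T(\theta)=\Sigma(\theta)\circ K$. An \emph{envelope} of a function $f$ is a finite nonincreasing function $\bar f\ge|f|$ on $[\epsilon,\infty)$ with $\int_\epsilon^\infty h^d\bar f(h)\,dh<\infty$.

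\section{Classification using penalized maximum likelihood estimates}\label{sec_pmle}

\subsection{The one-step estimates}

Let $\bar Y$ be the mean of all $n$ observations, $Z_i=Y_i-\bar Y$ and $Z=(Z_1,\dots,Z_n)$. Then $EZ_i=x_i\Delta$, where $x_i=-\tau_2$ in class $\mathcal C_1$ and $x_i=\tau_1$ in class $\mathcal C_2$. To treat both likelihoods at once, set
\[
(\Gamma(\theta),\eT)=\begin{cases}(\Sigma(\theta),\,0)&\text{for the exact likelihood,}\\
(\Sigma_T(\theta),\,1/w)&\text{for the tapered likelihood.}\end{cases}
\]
Up to a constant, the penalized log-likelihood of $Z$ is
\begin{align}
Q(\theta,\beta)&=-\frac{n-1}{2}\Big\{\log\det\Gamma(\theta)+\tr\big[\Gamma(\theta)^{-1}V(\beta)\big]\Big\}-n\sum_{j=1}^pP_\lambda(|\beta_j|),\label{Q}\\
V(\beta)&=\frac1{n-1}\sum_{i=1}^n(Z_i-x_i\beta)(Z_i-x_i\beta)^T.\nonumber
\end{align}
LZM write $Q$ with block matrices in terms of $Z_1,\dots,Z_{n-1}$. The two forms agree because the $n$ residuals $Z_i-x_i\beta$ sum to zero. Their procedure has four steps.
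\begin{enumerate}\itemsep0em
\item $\hat\beta^{(0)}$ minimizes $R(\beta)=\sum_{i<n}\|Z_i-x_i\beta\|^2+n\sum_jP_\lambda(|\beta_j|)$.
\item $\hth^{(0)}$ maximizes $Q(\cdot,\hat\beta^{(0)})$.
\item $\hD$ maximizes $Q(\hth^{(0)},\cdot)$.
\item $\hth$ maximizes $Q(\cdot,\hD)$.
\end{enumerate}

\subsubsection{Consistency with and without tapering}

These problems are not convex. The estimates that LZM analyze are local optimizers near the truth, found for $\beta$ by optimizing over vectors supported on $S$. We construct them in the same way, under the following conditions.

\begin{asu}\label{a_deriv}
(i) $\|\partial_k\Sigma(\theta)\|\le C$ and $\|\partial_k\partial_l\Sigma(\theta)\|\le C$ on $\Theta$.
(ii) $\|\sum_kt_k\partial_k\Sigma(\theta_0)\|_F\ge c\sqrt p\,\|t\|$ for all $t\in\R^q$.
\end{asu}

\begin{asu}\label{a_pen}
$P_\lambda$ is continuous and $P_\lambda(0)=0$.
(i) There are $a_n=O(n^{-1/2})$, $b_n\to0$ and $\rho_n$ with $\rho_n/\sqrt{s/n}\to\infty$ such that
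\[
P_\lambda(|\Delta_j+t|)\ge P_\lambda(|\Delta_j|)-a_n|t|-b_nt^2\qquad(j\in S,\ |t|\le\rho_n).
\]
(ii) $\lambda/\sqrt{s/n}\to\infty$, and for a fixed $c_0>0$, $P_\lambda(t)\ge c_0\lambda t$ on some interval $[0,t_n]$ with $t_n>0$.
\end{asu}

\begin{asu}[Tapered likelihood only]\label{a_taper}
$w\to\infty$, and the functions $\gamma$, $\partial_k\gamma$, $\partial_k\partial_l\gamma$ of $h$ have an envelope common to all $\theta\in\Theta$.
\end{asu}

\begin{thm}\label{th_est}
Assume A\ref{a_sites}--A\ref{a_taper}, and let $B\subset\Theta$ be a sufficiently small fixed closed ball centered at $\theta_0$. Carry out steps 2 and 4 over $B$, and steps 1 and 3 over $\{\beta:\beta=\beta_S,\ \|\beta-\Delta\|\le\rho_n\}$, choosing the optimizers as measurable functions of $Z$.
\begin{itemize}
\item[a.] \textbf{(consistency)} $\|\hD-\Delta\|=O_p(\sqrt{s/n})$ and $\|\hth-\theta_0\|=O_p(1/\sqrt{np}+\eT)$.
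\item[b.] \textbf{(sparsity)} If also $\log p=o(n\lambda^2)$, then with probability tending to one each of the four iterates is a local optimizer of its unrestricted problem. So the unrestricted procedure has a solution with $\hD_j=0$ for all $j\notin S$.
\end{itemize}
\end{thm}
\begin{proof}
Given in Section \ref{s_est}.
\end{proof}

Theorems 4 and 5 of LZM have neither the term $\eT$ nor a bound on $p$. Section \ref{s_ex} shows that the term is real and that part b needs some such bound. That this tapered likelihood is biased, yet consistent as $w\to\infty$, is known \citep{KSN,FBD}. Neither correction affects the next theorem, which absorbs $\eT$ and does not use part b.

\subsection{The PMLE-LDA classifier}

Let $\tS=\Sigma_T(\hth)$ and $\hat\mu=\bar Y+\frac{\tau_1-\tau_2}{2}\hD$. The classifier assigns $\omega$ to $\mathcal C_2$ if
\begin{equation}\label{rule}
(\omega-\hat\mu)^Tv>0,\qquad v=\tS^{-1}\hD,
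\end{equation}
and to $\mathcal C_1$ otherwise. If $\tS$ is singular we take $v=0$. One more condition is needed.

\begin{asu}\label{a_class}
$\gamma(\cdot\,;\theta_0)$ has an envelope, and $\|\nabla_\theta\gamma(h;\theta)\|\le C$ for all $h\ge0$ and $\theta\in\Theta$.
\end{asu}

\begin{thm}\label{th_main}
Assume A\ref{a_sites}, A\ref{a_eigen}, A\ref{a_class} and
\[
\kappa=\max\Big(\frac{w^d}{\sqrt{np}},\ \frac1w,\ \sqrt{\frac sn}\Big)\to0 .
\]
Let $(\hD,\hth)$ be either
\begin{itemize}\itemsep0em
\item[(i)] any functions of $Z$ with $\|\hD-\Delta\|=O_p(\sqrt{s/n})$ and $\|\hth-\theta_0\|=O_p(1/\sqrt{np})$, or
\item[(ii)] the estimates of Theorem \ref{th_est}, exact or tapered, under A\ref{a_sites}--A\ref{a_taper}.
\end{itemize}
If $C_p\to C_0\in[0,\infty]$, the error rate of \eqref{rule} satisfies $W\toP1-\Phi(\sqrt{C_0}/2)$. Moreover, $W/W_{OPT}\toP1$ in each of the following cases:
\begin{itemize}\itemsep0em
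\item[(1)] $C_0<\infty$;
\item[(2)] $C_0=\infty$ and $C_p\kappa^2\to0$.
\end{itemize}
\end{thm}
\begin{proof}
Given in Section \ref{s_class}.
\end{proof}

This contains Theorem 6 of LZM. Case (i) covers all estimates with the rates asserted in their Theorems 4 and 5, and case (ii) assumes no rates. Their conditions $w=O((np)^{\alpha/(2d)})$ and $1/w=O(p^{-\delta})$, with $0<\alpha<1$ and $\delta>0$, imply $\kappa\to0$. In (2) they require $C_p\kappa\to0$, which is stronger than our condition.

\section{Conclusion and discussion}\label{sec_disc}

The optimality of PMLE-LDA rests on three facts: $\hD$ is close to $\Delta$ in Euclidean norm, $\tS$ is close to $\Sigma$ in spectral norm, and both are independent of $\bar Y$. Sparsity and spatial structure serve only to establish the first two, so the same proof applies to other estimates computed from centered Gaussian data. Like the proofs of LZM, Theorem \ref{th_est} concerns local optimizers near the truth. It does not say which local optimizer a given algorithm finds.

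\section*{Remarks on the assumptions}

Numbers in square brackets refer to the assumptions of LZM. Some are printed more loosely than they are used in their proofs. We have stated the form that is used.

\medskip\noindent\textbf{Remarks on A\ref{a_sites}--A\ref{a_deriv}.}
A\ref{a_sites} and A\ref{a_eigen} come from [A1]--[A3]. A\ref{a_deriv}(i) is [A6](i),(ii), read uniformly in $\theta$, since LZM apply them at random points. We do not need [A6](iii).

For A\ref{a_deriv}(ii), let $T_{kl}=\tr(\Sigma^{-1}\partial_k\Sigma\,\Sigma^{-1}\partial_l\Sigma)$ at $\theta_0$. By [A3] and [A4], $T_{kk}\ge cp$. By [A5], the matrix $(T_{kl}/\sqrt{T_{kk}T_{ll}})$ converges. Its limit is understood to be nonsingular, as in \citet{MM}, from whom [A5] is taken; LZM use this to bound $T$ below. Hence $\|\Sigma^{-1/2}(\sum_kt_k\partial_k\Sigma)\Sigma^{-1/2}\|_F^2=t^TTt\ge cp\|t\|^2$, which gives A\ref{a_deriv}(ii).

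\medskip\noindent\textbf{Remarks on A\ref{a_pen}.}
Part (i) is the Taylor bound that LZM draw from [A7] and [A8] on $|t|\le M\sqrt{s/n}$ for each fixed $M$. Letting $M$ grow slowly gives $\rho_n$. Part (ii) follows from [A9] and [A10]. The SCAD penalty with shape parameter $a_0$ satisfies A\ref{a_pen}, with $a_n=b_n=0$ and $\rho_n=\lambda$, if $\lambda/\sqrt{s/n}\to\infty$ and $\min_{j\in S}|\Delta_j|\ge(a_0+1)\lambda$.

\medskip\noindent\textbf{Remarks on A\ref{a_taper} and A\ref{a_class}.}
These correspond to [A11]--[A14]. LZM assume that integrals $\int h^df(h)\,dh$ are finite and bound sums over the sites by them. An integral alone cannot control values on a discrete set, and the monotone envelope is what justifies the comparison. Any bound $|f(h)|\le Ch^{-d-1-\delta}$ with $\delta>0$, the kind of decay by which they explain [A13], is an envelope.

\medskip\noindent\textbf{Remarks on the signal.}
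Theorem 6 of LZM is printed with the hypothesis $C_p/\sqrt{s/n}\to0$, while its proof uses $C_p/\sqrt{s/n}\to\infty$. We need neither. Both signs of $\Delta$ occur in their paper. We use $\mu_2-\mu_1$, the sign for which their $\hat\mu$ estimates $\mu$.

\clearpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Case (i) of Theorem \ref{th_main} needs only Lemma \ref{l_taper} and Section \ref{s_class}.

\section{Proofs for consistency of the one-step estimates}\label{s_est}

\begin{lemma}\label{l_taper}
Assume A\ref{a_sites}. For $t\ge\epsilon$, at most $(3t/\epsilon)^d$ sites lie within distance $t$ of a given site. If $f$ has envelope $\bar f$ and $M=[f(h_{ij})]$, then $\|M\circ K-M\|\le C/w$, where $C$ depends only on $\bar f$, $d$ and $\epsilon$.
\end{lemma}

\begin{proof}
The open balls of radius $\epsilon/2$ about the sites are disjoint, so comparing volumes gives the count. The norm of a symmetric matrix is at most its largest absolute row sum, and $0\le1-K_{ij}\le2h_{ij}/w$. Grouping the sites by $2^l\epsilon\le h_{ij}<2^{l+1}\epsilon$ gives
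\[
\sum_{j\ne i}h_{ij}\bar f(h_{ij})\le C\sum_{l\ge0}2^{l(d+1)}\bar f(2^l\epsilon)\le C\Big(\bar f(\epsilon)+\int_\epsilon^\infty h^d\bar f(h)\,dh\Big).\qedhere
\]
\end{proof}

In the rest of this section A\ref{a_sites}--A\ref{a_taper} hold, and $\Gamma_0=\Gamma(\theta_0)$.

\begin{lemma}\label{l_gamma}
$\|\Gamma_0-\Sigma\|\le C\eT$. On a sufficiently small fixed ball $B$, the eigenvalues of $\Gamma$ lie in $[c,C]$, the first two derivatives of $\Gamma$ and $\Gamma^{-1}$ are bounded in norm, and
\begin{equation}\label{ident}
\|\Gamma(\theta)-\Gamma_0\|_F\ge c\sqrt p\,\|\theta-\theta_0\|.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l_taper}, $\Gamma(\theta)-\Sigma(\theta)$ and its first two derivatives have norm at most $C\eT$ on $\Theta$. So the derivatives of $\Gamma$ are bounded by A\ref{a_deriv}(i), and $\|\Gamma(\theta)-\Sigma\|\le C(\|t\|+\eT)$, where $t=\theta-\theta_0$. With A\ref{a_eigen} this bounds the eigenvalues. The identity $\partial_k\Gamma^{-1}=-\Gamma^{-1}(\partial_k\Gamma)\Gamma^{-1}$ then bounds the derivatives of the inverse. Finally, Taylor's theorem and $\|\cdot\|_F\le\sqrt p\,\|\cdot\|$ give
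\[
\Big\|\Gamma(\theta)-\Gamma_0-\sum_kt_k\partial_k\Sigma(\theta_0)\Big\|_F\le C\sqrt p\,\|t\|(\|t\|+\eT),
\]
so \eqref{ident} follows from A\ref{a_deriv}(ii).
\end{proof}

The vectors $Z_i-x_i\Delta$ are the deviations of $n$ independent $N(0,\Sigma)$ vectors from their average. Hence $(n-1)V(\Delta)$ is Wishart with scale $\Sigma$ and $n-1$ degrees of freedom. Put $\tau=\tau_1\tau_2$. Since $\sum x_i=0$ and $\sum x_i^2=n\tau$, the vector $g=n^{-1}\sum_ix_i(Z_i-x_i\Delta)$ is $N(0,\tau\Sigma/n)$, and
\begin{equation}\label{Vexp}
V(\Delta+u)=V(\Delta)+\tfrac n{n-1}\big(\tau uu^T-ug^T-gu^T\big).
\end{equation}

\begin{lemma}\label{l_noise}
Uniformly over $\theta\in B$,
\begin{itemize}\itemsep0em
\item[(a)] $z=\Gamma(\theta)^{-1}g$ satisfies $\|z_S\|=O_p(\sqrt{s/n})$ and $\|z\|_\infty=O_p(\sqrt{(\log p)/n})$;
\item[(b)] $\tr[\partial_k\Gamma^{-1}(\theta)\,(V(\Delta)-\Sigma)]=O_p(\sqrt{p/n})$ for each $k$.
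\end{itemize}
\end{lemma}

\begin{proof}
For a Lipschitz function $f$ on $B$, put $G=|f|+\sum_l|\partial_lf|$. Morrey's inequality \citep[\S5.6.2]{Evans} states that $\sup_B|f|\le C(|B|^{-1}\int_BG^m)^{1/m}$ for $m=q+1$, with $C$ depending only on $B$. By Jensen's inequality it holds with the same $C$ for every $m\ge q+1$. For random $f$, taking $m$th powers and expectations gives
\begin{equation}\label{morrey}
\big\|\sup_B|f|\big\|_{L^m}\le C\sup_{\theta\in B}\|G(\theta)\|_{L^m},\qquad m\ge q+1 .
\end{equation}

(a) By Lemma \ref{l_gamma}, $z_j(\theta)$ and $\partial_lz_j(\theta)$ are centered Gaussian with variance at most $C/n$. So $M_j=\sup_B|z_j|$ satisfies $\|M_j\|_{L^m}\le C\sqrt{m/n}$. Taking $m=q+1$ gives $E\sum_{j\in S}M_j^2\le Cs/n$. Taking $m=\log p$ gives $\|\max_jM_j\|_{L^m}\le Cp^{1/m}\sqrt{m/n}\le C\sqrt{(\log p)/n}$.

(b) Let $H$ be nonrandom and symmetric with $\|H\|\le C$, and let $\nu_j$ be the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$. Then $(n-1)\tr[H(V(\Delta)-\Sigma)]$ is distributed as $\sum_{i<n}\sum_{j\le p}\nu_j(\chi_{ij}-1)$, with independent $\chi^2_1$ variables $\chi_{ij}$. For fixed even $m$ its $m$th moment is $O((np)^{m/2})$, because a product in which some pair $(i,j)$ occurs only once has mean zero. Use this for $H=\partial_k\Gamma^{-1}(\theta)$ and $H=\partial_l\partial_k\Gamma^{-1}(\theta)$ in \eqref{morrey}, with $m=2q$.
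\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th_est}}]
\emph{Steps 1 and 3.} Write $\beta=\Delta+u$. By \eqref{Q} and \eqref{Vexp}, step 3 minimizes
\begin{equation}\label{F}
F(u)=\tfrac12u^TAu-u^Tz+\sum_jP_\lambda(|\Delta_j+u_j|),
\end{equation}
with $A=\tau\Gamma(\hth^{(0)})^{-1}$ and $z=\Gamma(\hth^{(0)})^{-1}g$. Step 1 minimizes \eqref{F} with $A=\frac2n\sum_{i<n}x_i^2\,I$ and $z=\frac2n\sum_{i<n}x_i(Z_i-x_i\Delta)$. In both steps the eigenvalues of $A$ lie in $[c,C]$ and $z$ obeys the bounds of Lemma \ref{l_noise}(a). For step 1 this is because each $z_j$ is centered Gaussian with variance at most $C/n$.

Let $\hat u$ be the minimizer over $\{u=u_S,\ \|u\|\le\rho_n\}$. By A\ref{a_pen}(i),
\[
0\ge F(\hat u)-F(0)\ge(c/2-b_n)\|\hat u\|^2-(\|z_S\|+a_n\sqrt s)\|\hat u\|.
\]
Hence $\|\hat u\|=O_p(\sqrt{s/n})$.

\emph{Steps 2 and 4.} Each minimizes $L(\theta)=\log\det\Gamma+\tr(\Gamma^{-1}V)$ over $B$, where $\Gamma=\Gamma(\theta)$ and $V=V(\Delta+\hat u)$. If $\ell_j$ are the eigenvalues of $\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}$, then
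\[
L(\theta)-L(\theta_0)=\sum_j(\ell_j-1-\log\ell_j)+D(\theta),\qquad D(\theta)=\tr[(\Gamma^{-1}-\Gamma_0^{-1})(V-\Gamma_0)].
\]
The $\ell_j$ are bounded, so by Lemma \ref{l_gamma} the sum is at least
\[
c\sum_j(\ell_j-1)^2=c\|\Gamma^{-1/2}(\Gamma_0-\Gamma)\Gamma^{-1/2}\|_F^2\ge cp\|\theta-\theta_0\|^2 .
\]
In $\partial_kD=\tr[\partial_k\Gamma^{-1}(V-\Gamma_0)]$, split $V-\Gamma_0$ into three parts. Their contributions, uniformly on $B$, are as follows.
\begin{itemize}\itemsep0em
\item $V-V(\Delta)$ gives at most $C(\|\hat u\|^2+\|\hat u\|\|g\|)=O_p(\sqrt{sp}/n)=o_p(\sqrt{p/n})$, by \eqref{Vexp}.
\item $V(\Delta)-\Sigma$ gives $O_p(\sqrt{p/n})$, by Lemma \ref{l_noise}(b).
\item $\Sigma-\Gamma_0$ gives at most $Cp\,\eT$, by Lemma \ref{l_gamma}.
\end{itemize}
Since $D(\theta_0)=0$, a minimizer $\theta$ satisfies
\[
cp\|\theta-\theta_0\|^2\le|D(\theta)|\le\|\theta-\theta_0\|\,O_p(\sqrt{p/n}+p\,\eT).
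\]
This proves part a.

\emph{Part b.} With probability tending to one, $\hth^{(0)}$ and $\hth$ are interior to $B$, and $\|\hat u\|<\rho_n$ in steps 1 and 3. The gradient of the quadratic part of $F$ satisfies
\[
\|A\hat u-z\|_\infty\le C\|\hat u\|+\|z\|_\infty=O_p\big(\sqrt{(s+\log p)/n}\big)=o_p(\lambda).
\]
So, with probability tending to one, $\|Au-z\|_\infty\le c_0\lambda$ on a small ball about $\hat u$. Shrink this ball until A\ref{a_pen}(ii) applies off $S$ and $\|u_S\|\le\rho_n$ on it. If $u$ is in the ball, so is $u_S$, and
\[
F(u)\ge F(u_S)+\sum_{j\notin S}\big(P_\lambda(|u_j|)-c_0\lambda|u_j|\big)\ge F(u_S)\ge F(\hat u).\qedhere
\]
\end{proof}

\section{Proof for classification using PMLE-LDA}\label{s_class}

\begin{proof}[\textbf{Proof of Theorem \ref{th_main}}]
Put $y=\Sigma^{-1/2}\Delta$, $r=\|y\|=\sqrt{C_p}$, $\hat y=\Sigma^{1/2}v$ and $e=\hat y/\|\hat y\|$, with $e=0$ if $v=0$. Given the training data, the score of a new observation from $\mathcal C_k$ is normal with mean $(\mu_k-\hat\mu)^Tv$ and variance $\|\hat y\|^2$. Therefore
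\begin{equation}\label{risk}
W=\tfrac12\Phi(-a-b)+\tfrac12\Phi(-a+b),\qquad a=\tfrac12e^Ty,\quad b=e^T\Sigma^{-1/2}(\hat\mu-\mu).
\end{equation}
This also holds for $v=0$, when $W=1/2$.

\emph{The covariance.} By Lemma \ref{l_taper}, $\|\Sigma_T(\theta_0)-\Sigma\|\le C/w$. By A\ref{a_class}, when $\hth\in\Theta$ each row of $\tS-\Sigma_T(\theta_0)$ has at most $Cw^d$ nonzero entries, each of size at most $C\|\hth-\theta_0\|$. So its norm is $O_p(w^d/\sqrt{np})$ in case (i), which includes the exact likelihood in case (ii). For the tapered likelihood, $\Sigma_T=\Gamma$ has bounded derivatives on $B$ by Lemma \ref{l_gamma}, so the norm is $O_p(1/\sqrt{np}+1/w)$. In all cases $\|\tS-\Sigma\|=O_p(\kappa)$, and thus $\|\tS^{-1}\|\le C$ with probability tending to one.

\emph{The direction.} On that event
\[
\hat y-y=\Sigma^{1/2}\tS^{-1}\big\{(\hD-\Delta)+(\Sigma-\tS)\Sigma^{-1/2}y\big\},
\]
so $\eta=\|\hat y-y\|=O_p(\kappa(1+r))$. For $v\ne0$ we have $\|re-y\|\le\big|r-\|\hat y\|\big|+\eta\le2\eta$, and hence
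\[
0\le r-2a=e^T(re-y)=\frac{\|re-y\|^2}{2r}\le2\min\Big(\eta,\frac{\eta^2}{r}\Big).
\]
The resulting bound on $r-2a$ also holds for $v=0$, where $\eta=r$. Using the first term of the minimum when $r\le1$ and the second when $r>1$, we get $r-2a=O_p(\kappa+\kappa^2r)$.

\emph{The center.} Since $E\bar Y=\mu-\frac{\tau_1-\tau_2}2\Delta$,
\[
b=e^T\Sigma^{-1/2}(\bar Y-E\bar Y)+\tfrac{\tau_1-\tau_2}{2}\,e^T\Sigma^{-1/2}(\hD-\Delta).
\]
The data are Gaussian and $\operatorname{Cov}(\bar Y,Z_i)=\Sigma/n-\Sigma/n=0$, so $\bar Y$ is independent of $Z$. The vector $e$ is a function of $Z$. Given $Z$, the first term is therefore $N(0,\|e\|^2/n)$. The second is $O_p(\sqrt{s/n})$. Thus $b=O_p(\kappa)$.

\emph{The error rate.} Let $\zeta=r/2-a+|b|=O_p(\kappa+\kappa^2r)$. By \eqref{risk} and the optimality of the Bayes rule,
\begin{equation}\label{sandwich}
\Phi(-r/2)\le W\le\Phi(-r/2+\zeta).
\end{equation}
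Let $\phi=\Phi'$. For $t\ge0$ we have $-\frac{d}{dt}\frac{\phi(t)}{1+t}\le\phi(t)$, and integrating over $[t,\infty)$ gives $\phi(t)\le(1+t)\Phi(-t)$. So the concave function $\log\Phi$ has slope at most $1+r/2$ at $-r/2$, and
\[
0\le\log\frac{W}{W_{OPT}}\le\Big(1+\frac r2\Big)\zeta=O_p\big(\kappa(1+r)+\kappa^2(1+r)^2\big).
\]
In cases (1) and (2), $\kappa(1+r)\to0$, so $W/W_{OPT}\toP1$. For $C_0<\infty$ this also gives $W\toP\Phi(-\sqrt{C_0}/2)$. For $C_0=\infty$ we always have $\zeta=o_p(r)$, so $W\toP0$ by \eqref{sandwich}.
\end{proof}

\section{Examples for the two corrections}\label{s_ex}

These examples are not used in the proofs. In both, the sites are $1,\dots,p\in\R$, $\theta>0$ is a scalar with $\theta_0=1$, $n_1=n_2$ and $w=p^{1/4}$. The vector $\Delta$ has $s=\lceil n^{1/4}\rceil$ nonzero entries, all equal to one. The penalty is SCAD with $\lambda=n^{-1/4}$. Assumptions A\ref{a_sites}--A\ref{a_class} hold, as do [A1]--[A14] of LZM, and $\kappa\to0$.

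\begin{example}[Theorem \ref{th_est}b needs a bound on $p$]
Let $\gamma(h;\theta)=\theta(1-h)_+$, so that $\Gamma(\theta)=\theta I$, and let $p=\lceil\exp(n^2)\rceil$. Take any local optimizers of the four unrestricted problems. The SCAD penalty is $\lambda$-Lipschitz, so a local minimizer of \eqref{F} has $\|Au-z\|_\infty\le\lambda$. In step 1 this gives $\|u\|=o_p(\sqrt p)$, so $\hth^{(0)}=\tr V(\hat\beta^{(0)})/p\toP1$ by \eqref{Vexp}. In step 3 it then gives $\|\hD-\Delta-4g\|_\infty=o_p(1)$.

The entries of $4g$ are independent $N(0,4/n)$, so $\|4g\|_\infty/\sqrt{8n}\toP1$. Hence $\|\hD\|\ge\sqrt n$ with probability tending to one, while $\|\hD_S\|=O_p(\sqrt s)$. So $\hD$ is neither consistent nor supported on $S$. In \eqref{risk}, $a=\Delta^T\hD/(2\|\hD\|)=O_p(s/\sqrt n)\toP0$. Thus $W\toP1/2$, although $W_{OPT}\to0$.
\end{example}

\begin{example}[The term $\eT$ is needed]
Let $\gamma(h;\theta)=\theta(1-2h/3)_+$ and $p=n$, and use the tapered likelihood. Then $\Sigma=I+N/3$ and $\Gamma_0=I+kN/3$, where $N$ is the adjacency matrix of the path and $k=(1-1/w)^2$. If $\|\hD-\Delta\|=O_p(\sqrt{s/n})$, then \eqref{Vexp} and the moment bound in the proof of Lemma \ref{l_noise}(b) give
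\[
\hth=\tr[\Gamma_0^{-1}V(\hD)]/p=\tr(\Gamma_0^{-1}\Sigma)/p+O_p(1/\sqrt{np}).
\]
Since $\Sigma=\Gamma_0/k-(1/k-1)I$,
\[
1-\tr(\Gamma_0^{-1}\Sigma)/p=(1/k-1)\big(\tr\Gamma_0^{-1}/p-1\big).
\]
The eigenvalues $\nu_j$ of $kN/3$ lie in $(-1,1)$, where $1/(1+\nu)\ge1-\nu+\nu^2/2$. They satisfy $\sum\nu_j=0$ and $\sum\nu_j^2=2(p-1)k^2/9$. So the right side is at least $c/w$, which is of larger order than $1/\sqrt{np}$.
\end{example}

\end{document}
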